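\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\M}{\mathfrak M}
\newcommand{\ii}{\mathfrak i}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{A short proof of posterior contraction\\ in the Shape Invariant Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Shape Invariant Model, a periodic function $f^0$ is observed $n$ times
in white noise, each time after a random shift with unknown law $g^0$. Bontemps
and Gadat proved that a Gaussian series prior on the shape and a Dirichlet prior
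on the law of the shifts give a polynomial rate of posterior contraction around
$\PP_{f^0,g^0}$.

We deduce their theorem from one deterministic inequality, which compares the
likelihood at any point with its average. No test, covering number or small ball
estimate is involved. The same proof allows every smoothness $s>0$ and removes
the saturation of the adaptive rate at $n^{-3/8}$.
\end{abstract}

\section{Introduction}

The Shape Invariant Model (SIM) describes curves which share a common pattern
but are not aligned in time, such as the successive cycles of an
electrocardiogram. When the pattern $f^0$ and the law $g^0$ of the shifts are
both unknown, each observation follows a Gaussian location mixture in infinite
dimension, whose mixing measure lives on an unknown closed curve.

Bigot and Gadat \cite{BG10} studied the estimation of $f^0$ when $g^0$ is known.
The Bayesian non-parametric analysis with both objects unknown is due to
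Bontemps and Gadat \cite{BG12} (see also \cite{BG13} and the journal version
\cite{BG14}). Their main result, Theorem 2.2 of \cite{BG12}, gives the Hellinger
contraction rate $n^{-s/(2s+2)}\log n$ for a shape of Sobolev smoothness
$s\ge1$. Their proof, the only one we know of, checks the conditions of the
general theorem of \cite{GGV}. The entropy condition requires brackets for
Gaussian laws and an approximation of mixtures in growing dimension. The prior
mass condition requires the inequality of Wong and Shen \cite{WS}, Rice's
formula, mixtures with separated atoms and a Dirichlet small ball estimate.

Our aim is to replace both verifications by a single inequality. We never
approximate a mixture density over the sample space, and look only at its values
at the $n$ observations. We show that, for shapes with frequencies at most $k$,
\begin{equation}\label{eq:idea}
\text{likelihood at any point}\ \le\ e^{O(k^2\log n)}\times
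\text{average likelihood}.
\end{equation}
This inequality is used in both directions. It bounds the average from below,
and so controls the denominator of Bayes' formula. It also bounds the maximum of
the likelihood ratio from above, because an average likelihood ratio has
expectation one, and this controls the numerator.

Several ideas are borrowed. Bounding the numerator through the maximum and the
square root of the likelihood is due to Walker and Hjort \cite{WH}; see
\cite{MHW} for rates with the square root likelihood, and \cite{BW} for
consistency on sieves where the maximum is controlled. Inequalities such as
\eqref{eq:idea} are the regret bounds of universal coding, where it is standard
to combine them with Markov's inequality \cite{Gr}. Our Gaussian average is a
version of the bound of Kakade and Ng \cite{KN}. Our Dirichlet average is
computed monomial by monomial as in \cite{KT,CO} (see \cite{Hu} for sparse
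vectors). From \cite{GV} and \cite{BG12} we keep the use of Taylor's formula and
Carath\'eodory's theorem to reduce the number of atoms. Our contribution is to
prove \eqref{eq:idea} in the SIM and to observe that it is enough.

Section \ref{sec:model} sets out the model, the priors and the results.
Section \ref{sec:proof} contains the proof, and Section \ref{sec:conclusion}
some final comments. Standard facts on distances are recalled in
Appendix \ref{app:dist}, and the two averaging lemmas are proved in
Appendix \ref{app:tools}.

\section{Model, notations and main results}\label{sec:model}

\subsection{Statistical settings}

\paragraph{Shape Invariant Model}
Let $\M$ be the set of probability measures on $[0,1]$. Functions of
$L^2_\C([0,1])$ are extended with period one, $\|\cdot\|$ is their $L^2$ norm,
and $f^{-u}:=f(\cdot-u)$. The data are
\[
dY_j(x)=f^0(x-\tau_j)\,dx+dW_j(x),\qquad x\in[0,1],\quad j=1,\dots,n.
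\]
The shifts $\tau_j$ have law $g^0\in\M$, the $W_j$ are standard complex Brownian
motions, and all these variables are independent. We write $\PP_{f,g}$ for the
law of one curve with parameters $(f,g)$, and $\PP_0$, $\EE_0$ for the true law
of the sample and its expectation.

\paragraph{Functional setting and Fourier analysis}
With $\theta_m(f):=\int_0^1e^{-2\pi\ii mx}f(x)\,dx$, set
\[
\cH_s:=\Big\{f:\sum_{m\in\Z}(1+|m|^{2s})|\theta_m(f)|^2<\infty\Big\},\qquad
\cH^k:=\{f:\theta_m(f)=0\text{ for }|m|>k\}.
\]
We identify $\cH^k$ with $\C^{2k+1}$ and denote by $f_k$ the projection of $f$
on $\cH^k$. The Fourier coefficients of the data are
\[
Y_{j,m}=\theta_m(f^0)e^{-2\pi\ii m\tau_j}+Z_{j,m},
\]
where the $Z_{j,m}$ are independent with density $\pi^{-1}e^{-|z|^2}$ on $\C$.

\paragraph{Bayesian framework}
By the Cameron--Martin formula, the likelihood with respect to pure noise is
\begin{equation}\label{eq:lik}
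L(f,g)=e^{-n\|f\|^2}\prod_{j=1}^n\int_0^1e^{T_j^f(u)}\,dg(u),\qquad
T_j^f(u):=2\re\sum_{m\in\Z}\overline{\theta_m(f)}\,Y_{j,m}\,e^{2\pi\ii mu}.
\end{equation}
For a general $f$ the series is a Wiener integral. For $f\in\cH^k$, the function
$T^f_j$ is a real trigonometric polynomial of degree at most $k$. The likelihood
ratio $R(f,g):=L(f,g)/L(f^0,g^0)$ satisfies $\EE_0R(f,g)=1$, and a prior $\Pi_n$
on $(f,g)$ has the posterior
\[
\Pi_n(A\mid Y_1,\dots,Y_n)=\frac{\int_AR\,d\Pi_n}{\int R\,d\Pi_n}.
\]
The Hellinger distance $d_H$ and the Kullback--Leibler divergence $d_{KL}$ are
normalised as in Appendix \ref{app:dist}. The sign $\lesssim$ hides a constant
factor.

\subsection{Bayesian prior}

We use the prior of \cite{BG12}, under which $f$ and $g$ are independent.

\paragraph{Prior on $f$}
Let $\Gamma_{k,v}$ be the Gaussian law on $\cH^k$ with density
$(\pi v)^{-2k-1}e^{-\|f\|^2/v}$. Given a variance $\xi_n^2$, the shape is drawn
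from
\[
\pi_n:=\sum_{\ell\ge1}\lambda(\ell)\,\Gamma_{\ell,\xi_n^2},\qquad\text{where}\quad
e^{-c_1\ell^2\log^\rho\ell}\lesssim\lambda(\ell)\lesssim e^{-c_2\ell^2\log^\rho\ell}.
\]
Here $\lambda$ is a probability on the positive integers, $c_1,c_2>0$ and
$1<\rho<2$.

\paragraph{Prior on $g$}
Let $\alpha$ be a finite measure with a positive continuous density on $[0,1]$.
The law of the shifts is drawn from the Dirichlet process $D_\alpha$: for every
measurable partition $(I_1,\dots,I_J)$ of $[0,1]$, the vector $(g(I_i))_i$ has
the Dirichlet law with parameters $(\alpha(I_i))_i$.

\subsection{Main results}

\begin{theo}\label{theo:main}
Let $f^0\in\cH_s$ with $s>0$, let $g^0\in\M$, and take
$\Pi_n:=\pi_n\otimes D_\alpha$. Suppose that for large $n$,
\begin{equation}\label{eq:hyp}
n^{-s/(2s+2)}\log n\le\epsilon_n\le1\qquad\text{and}\qquad
1\le\xi_n^{-2}\le n\epsilon_n^2 .
\end{equation}
Then, for a constant $M$ which depends only on $\alpha$ and $\|f^0\|$,
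\begin{equation}\label{eq:concl}
\EE_0\,\Pi_n\big(d_H(\PP_{f,g},\PP_{f^0,g^0})>M\epsilon_n\mid Y_1,\dots,Y_n\big)
\longrightarrow0 .
\end{equation}
In particular, this holds in each of the following cases:
\begin{itemize}
\item[i)] $\xi_n^2=n^{-2/(2s+2)}$ and $\epsilon_n=n^{-s/(2s+2)}\log n$;
\item[ii)] $\xi_n^2=n^{-1/4}(\log n)^{-3/2}$ and
$\epsilon_n=n^{-[\frac{s}{2s+2}\wedge\frac38]}\log n$;
\item[iii)] $\xi_n^2=1$ and $\epsilon_n=n^{-s/(2s+2)}\log n$.
\end{itemize}
\end{theo}

Condition \eqref{eq:hyp} holds in these cases because
$n\epsilon_n^2=n^{2/(2s+2)}\log^2n$ in i) and iii), while
$n\epsilon_n^2\ge n^{1/4}\log^2n$ in ii). For $s\ge1$, cases i) and ii) are the
non-adaptive and adaptive parts of Theorem 2.2 of \cite{BG12}, with the same
priors and the same logarithmic factor. Case iii) shows that one prior,
independent of $n$ and $s$, attains the rate of i) for all $s$.

The argument extends to other priors on the shifts.

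\begin{theo}\label{theo:other}
The conclusion \eqref{eq:concl} still holds, for $M$ large enough, if $D_\alpha$
is replaced by a prior $q$ on $\M$ such that, for some $\delta_n=o(\epsilon_n)$,
\begin{equation}\label{eq:mass}
q\big(g:d_{KL}(g^0,g)\le\delta_n^2\big)\ge e^{-n\delta_n^2}.
\end{equation}
\end{theo}

If $\delta_n$ is of order $n^{-\nu/(2\nu+1)}$ and $\xi_n$ is as in ii), the
resulting exponent is $\frac{\nu}{2\nu+1}\wedge\frac s{2s+2}\wedge\frac38$. This
is the exponent of the companion result for smooth $g^0$ in
\cite[Theorem 2.3]{BG12}. We do not examine \eqref{eq:mass} for the particular
prior used there.

\section{Proof of Theorem \ref{theo:main} and Theorem \ref{theo:other}}
\label{sec:proof}

We give the precise form of \eqref{eq:idea} in Section \ref{sec:average}, and
apply it at two frequency cut-offs in Section \ref{sec:end}.

\subsection{Link between the likelihood and its average}\label{sec:average}

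We average over one parameter at a time. Both lemmas below are deterministic,
and are proved in Appendix \ref{app:tools}.

\begin{lemma}\label{lem:f}
For all data, all $k\ge1$, $v>0$, $f\in\cH^k$ and $g\in\M$,
\[
L(f,g)\le e^{\|f\|^2/v}\,(1+nv)^{2k+1}\int L(h,g)\,d\Gamma_{k,v}(h).
\]
\end{lemma}

\begin{lemma}\label{lem:g}
Let $n\ge2$, $1\le k\le n$ and $\log n\le B\le n$ be integers. Let
$T_1,\dots,T_n$ be real trigonometric polynomials of degree at most $k$ with
$|T_j|\le B$, and put $\Lambda(g):=\prod_{j=1}^n\int e^{T_j}dg$. Then, for a
constant $C_\alpha$ which depends only on $\alpha$,
\[
\sup_{g\in\M}\Lambda(g)\le n^{C_\alpha kB}\int\Lambda\,dD_\alpha .
\]
\end{lemma}

To combine them, define
\[
\bar R_{k,v}:=\iint R\,d\Gamma_{k,v}\,dD_\alpha,\qquad
\Omega_k:=\Big\{\max_{j\le n}\sum_{|m|\le k}|Y_{j,m}|^2\le16k\Big\},\qquad
C:=64C_\alpha+6 .
\]

\begin{proposition}\label{prop:key}
Let $k\ge1$ be an integer with $\|f^0\|^2\vee\log n\le k\le n/64$, and let
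$0<v\le1$. Then $\PP_0(\Omega_k^c)\le2/n^2$, and on $\Omega_k$,
\begin{equation}\label{eq:key}
\forall(f,g)\in\cH^k\times\M\qquad
R(f,g)\le\exp\Big(Ck^2\log n+\frac{\|f\|^2\wedge64k}{v}\Big)\,\bar R_{k,v}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\|f^0\|\le\sqrt k$ and $\EE e^{|Z_{j,m}|^2/2}=2$, the triangle and Markov
inequalities give
\[
\PP_0(\Omega_k^c)\le n\,\PP\Big(\sum_{|m|\le k}|Z_{1,m}|^2>9k\Big)
\le n\,2^{2k+1}e^{-9k/2}\le2ne^{-3k}\le2/n^2 .
\]
On $\Omega_k$, the Cauchy--Schwarz inequality gives $|T_j^f|\le8\sqrt k\,\|f\|$
for all $f\in\cH^k$.

If $\|f\|\le8\sqrt k$, apply Lemma \ref{lem:g} to the $T_j^f$ with $B=64k$. By
\eqref{eq:lik},
\[
L(f,g)\le n^{64C_\alpha k^2}\int L(f,g')\,dD_\alpha(g').
\]
Now apply Lemma \ref{lem:f} to each $L(f,g')$. As $(1+nv)^{2k+1}\le n^{6k}$, we
obtain \eqref{eq:key}.

If $\|f\|>8\sqrt k$, then $T_j^f\le\|f\|^2$, so that $L(f,g)\le1=L(0,g)$. Hence
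\eqref{eq:key} follows from the case $f=0$.
\end{proof}

\subsection{Contraction of the posterior}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Set
\[
t:=n\epsilon_n^2,\qquad \ell:=\big\lceil\sqrt t/\log n\big\rceil,\qquad
k:=\big\lceil\sqrt{t/\log n}\,\big\rceil .
\]
By \eqref{eq:hyp}, $n^{1/(2s+2)}\le\ell\le k\le\sqrt n$ for large $n$, so
Proposition \ref{prop:key} applies to both $\ell$ and $k$. Since $\rho<2$ and
$f^0\in\cH_s$,
\begin{equation}\label{eq:ell}
\ell^2\log n=o(t),\qquad\lambda(\ell)\ge e^{-o(t)},\qquad
n\|f^0-f^0_\ell\|^2\lesssim n\ell^{-2s}\le\ell^2=o(t).
\end{equation}
Since $k^2\log n\sim t$, $\log k\gtrsim\log n$ and $\rho>1$,
\begin{equation}\label{eq:k}
\Pi_n(f\notin\cH^k)=\sum_{i>k}\lambda(i)\lesssim e^{-c_2k^2\log^\rho k}
=o(e^{-Kt})\quad\text{for every fixed }K .
\end{equation}

\paragraph{Point 1: Lower bound of the denominator}
Use \eqref{eq:key} with the cut-off $\ell$ and $v=\xi_n^2$, at the point
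$(f^0_\ell,g^0)$. By \eqref{eq:ell} and $\xi_n^{-2}\le t$, we have on
$\Omega_\ell$
\[
\int R\,d\Pi_n\ge\lambda(\ell)\,\bar R_{\ell,\xi_n^2}
\ge e^{-\|f^0\|^2t-o(t)}\,R(f^0_\ell,g^0).
\]
The standard bounds \eqref{eq:KL} and \eqref{eq:markov} give
\[
\PP_0\big(R(f^0_\ell,g^0)<e^{-t}\big)\le\frac{n\|f^0-f^0_\ell\|^2+1}{t}
\longrightarrow0 .
\]
Therefore, with probability tending to one,
\begin{equation}\label{eq:den}
\int R\,d\Pi_n\ge e^{-K_1t},\qquad K_1:=\|f^0\|^2+2 .
\end{equation}

\paragraph{Point 2: Upper bound of the likelihood ratio}
Use \eqref{eq:key} with the cut-off $k$ and $v=1$. Since $\EE_0\bar R_{k,1}=1$,
we have $\PP_0(\bar R_{k,1}>e^t)\le e^{-t}$. Therefore, with probability tending
to one,
\begin{equation}\label{eq:sup}
\sup_{\cH^k\times\M}R\le e^{Ck^2\log n+64k}\,\bar R_{k,1}\le e^{K_2t},\qquad
K_2:=C+2 .
\end{equation}

\paragraph{Point 3: Contraction rate}
Let $A:=\{(f,g):d_H(\PP_{f,g},\PP_{f^0,g^0})>M\epsilon_n\}$. When \eqref{eq:sup}
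holds,
\[
\int_AR\,d\Pi_n\le e^{K_2t/2}\int_A\sqrt R\,d\Pi_n
+\int_{\{f\notin\cH^k\}}R\,d\Pi_n .
\]
By \eqref{eq:aff}, $\EE_0\sqrt R\le e^{-M^2t/2}$ at each point of $A$, and
$\EE_0R=1$ everywhere. We bound the posterior probability by one when
\eqref{eq:den} or \eqref{eq:sup} fails, and Fubini's theorem yields
\[
\EE_0\,\Pi_n(A\mid Y_1,\dots,Y_n)\le o(1)
+e^{K_1t}\Big(e^{(K_2-M^2)t/2}+\Pi_n(f\notin\cH^k)\Big).
\]
By \eqref{eq:k}, this tends to zero whenever $M^2>2K_1+K_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:other}]
The bound $\sup_{\cH^k\times\M}R\le e^{K_2t}$ does not involve the prior, so
Point 2 is unchanged (take the Lebesgue measure for $\alpha$). So is Point 3,
and only \eqref{eq:den} needs a proof. Let $q_n$ be $q$ conditioned on the set
in \eqref{eq:mass}, and let $S:=\int R(f^0_\ell,g)\,dq_n(g)$.
Lemma \ref{lem:f}, \eqref{eq:mass} and \eqref{eq:ell} give
\[
\int R\,d\Pi_n\ge\lambda(\ell)\,e^{-\|f^0\|^2t}(1+n)^{-2\ell-1}e^{-n\delta_n^2}\,S
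\ge e^{-\|f^0\|^2t-o(t)}\,S .
\]
Now $S=dQ/d\PP_0$ for $Q:=\int\PP_{f^0_\ell,g}^{\otimes n}\,dq_n(g)$. By
convexity and \eqref{eq:KL},
\[
d_{KL}(\PP_0,Q)\le n\|f^0-f^0_\ell\|^2+n\delta_n^2=o(t).
\]
Hence $\PP_0(S<e^{-t})\to0$ by \eqref{eq:markov}, and \eqref{eq:den} follows.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The sieve of \cite{BG12} imposes $\|f\|^2\lesssim k$. Its complement must have a
very small prior mass, which forces $\xi_n\to0$ and produces the exponent $3/8$.
The last step of the proof of Proposition \ref{prop:key} explains why this can
be avoided: a shape of large norm has a smaller likelihood than the zero shape,
so the prior does not have to exclude it.

The exponent $s/(2s+2)$ balances the bias $n\ell^{-2s}$ against a cost of order
$\ell^2$, which appears both in $\lambda$ and in \eqref{eq:key}. We make no
claim that it is minimax. The separate recovery of $f^0$ and $g^0$, also
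considered in \cite{BG12}, rests on identifiability arguments which we have not
revisited.

\appendix

\section{Distances between probability measures}\label{app:dist}

We use $d_H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$ and
$d_{KL}(P,Q):=\int\log(dP/dQ)\,dP$. The following three facts are classical.
First, by independence of the observations,
\begin{equation}\label{eq:aff}
\EE_0\sqrt{R(f,g)}=\Big(1-\tfrac12d_H^2(\PP_{f,g},\PP_{f^0,g^0})\Big)^n
\le\exp\Big(-\tfrac n2d_H^2(\PP_{f,g},\PP_{f^0,g^0})\Big).
\end{equation}
Second,
\begin{equation}\label{eq:KL}
d_{KL}\big(\PP_0,\PP_{f,g}^{\otimes n}\big)\le n\|f^0-f\|^2+n\,d_{KL}(g^0,g).
\end{equation}
Indeed, given a shift $u$, the two Gaussian laws of a curve have divergence
$\|(f^0-f)^{-u}\|^2=\|f^0-f\|^2$. The right side is thus the divergence between
the joint laws of $(\tau_j,Y_j)_{j\le n}$, and forgetting the shifts can only
decrease it. Third, for equivalent probabilities $P,Q$ and $t>0$,
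\begin{equation}\label{eq:markov}
P\big(dQ/dP<e^{-t}\big)\le\big(d_{KL}(P,Q)+1\big)/t .
\end{equation}
This is Markov's inequality for the nonnegative variable $S-\log S$, where
$S:=dQ/dP$.

\section{Tools for the proof of Theorem \ref{theo:main}}\label{app:tools}

\subsection{Average over the shape}

\begin{proof}[Proof of Lemma \ref{lem:f}]
Put $F(f):=L(f,g)e^{-\|f\|^2/v}$ and $c:=n+1/v$. For $h\in\cH^k$ we have
$T_j^f=\frac12(T_j^{f+h}+T_j^{f-h})$. Apply the Cauchy--Schwarz inequality to
each integral in \eqref{eq:lik}, and the parallelogram identity to the norms:
\[
F(f)\,e^{-c\|h\|^2}\le\sqrt{F(f+h)F(f-h)}\le\tfrac12\big(F(f+h)+F(f-h)\big).
\]
Integration over $h\in\C^{2k+1}$ gives
\[
F(f)\,(\pi/c)^{2k+1}\le\int F(h)\,dh=(\pi v)^{2k+1}\int L(h,g)\,d\Gamma_{k,v}(h),
\]
and $cv=1+nv$.
\end{proof}

\subsection{Average over the law of the shifts}

\begin{proof}[Proof of Lemma \ref{lem:g}]
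Fix $g\in\M$ and put $N:=16kB$.

\paragraph{Point 1: Reduction to $N$ atoms}
The mean under $g$ of the curve $u\mapsto(\cos2\pi mu,\sin2\pi mu)_{1\le m<8kB}$
lies in the convex hull of this compact curve of $\mathbb R^{N-2}$. By
Carath\'eodory's theorem, some $\tilde g\in\M$ with at most $N$ atoms therefore
gives the same integral as $g$ to every trigonometric polynomial of degree less
than $8kB$. One such polynomial is $\sum_{r<8B}T_j^r/r!$. By Taylor's formula,
it differs from $e^{T_j}$ by at most
\[
e^B\frac{B^{8B}}{(8B)!}\le e^B(e/8)^{8B}\le e^{-7B}.
\]
Since $e^{T_j}\ge e^{-B}$ and $2e^{-6B}\le1/n$,
\[
\int e^{T_j}dg\le\int e^{T_j}d\tilde g+2e^{-7B}
\le\Big(1+\frac1n\Big)\int e^{T_j}d\tilde g .
\]
Hence $\Lambda(g)\le e\,\Lambda(\tilde g)$.

\paragraph{Point 2: Reduction to a polynomial}
Split $[0,1]$ into $n^3$ intervals $I_i$ of equal length, and define
\[
\Phi(x):=\prod_{j=1}^n\Big(\sum_ix_i\inf_{I_i}e^{T_j}\Big).
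\]
This polynomial is homogeneous of degree $n$ and has nonnegative coefficients.
Bernstein's inequality $\|T_j'\|_\infty\le2\pi k\|T_j\|_\infty\le2\pi n^2$ shows
that $T_j$ varies by at most $2\pi/n$ on each $I_i$. Consequently,
\begin{equation}\label{eq:poly}
\forall g'\in\M\qquad
\Phi\big((g'(I_i))_i\big)\le\Lambda(g')\le e^{2\pi}\,\Phi\big((g'(I_i))_i\big).
\end{equation}

\paragraph{Point 3: Comparison of monomials}
Let $p_i:=\tilde g(I_i)$, and let $X$ be a Dirichlet vector with parameters
$\alpha_i:=\alpha(I_i)$. Write $a:=\alpha([0,1])$, and let $b\in(0,1]$ be a
lower bound for the density of $\alpha$, so that $\alpha_i\ge bn^{-3}$. For
nonnegative integers $n_i$ with sum $n$, the moments of $X$ are
\[
\EE\prod_iX_i^{n_i}
=\frac{\prod_{i:n_i\ge1}\alpha_i(\alpha_i+1)\cdots(\alpha_i+n_i-1)}
{a(a+1)\cdots(a+n-1)} .
\]
The factor of index $i$ in the numerator is at least
$\alpha_i(n_i-1)!\ge bn^{-4}\,n_i!$. The denominator is at most
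$n!\prod_{r=1}^n(1+a/r)\le n!\,(en)^a$. If $\prod_ip_i^{n_i}\ne0$, at most $N$
of the $n_i$ are nonzero. With $\eta:=(bn^{-4})^N(en)^{-a}$, we then get
\[
\EE\prod_iX_i^{n_i}\ge\eta\,\frac{\prod_in_i!}{n!}\ge\eta\prod_ip_i^{n_i},
\]
because a multinomial probability is at most one. The inequality between the two
extreme terms is trivial if $\prod_ip_i^{n_i}=0$. Summing over the monomials of
$\Phi$ gives $\EE\Phi(X)\ge\eta\,\Phi(p)$. By Point 1 and \eqref{eq:poly},
\[
\Lambda(g)\le e^{1+2\pi}\,\Phi(p)\le\frac{e^{1+2\pi}}{\eta}\,\EE\Phi(X)
\le\frac{e^{1+2\pi}}{\eta}\int\Lambda\,dD_\alpha .
\]
Since $n\ge2$ and $N=16kB$, we have $e^{1+2\pi}/\eta\le n^{C_\alpha kB}$ for a
constant $C_\alpha$ which depends only on $a$ and $b$.
\end{proof}

\end{document}
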